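\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\ep{\epsilon}
\def\E{\mathbb{E}}
\def\R{\mathbf{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\centerline{\Large \bf Mean field inspection games:}
\smallskip
\centerline{\Large \bf a short proof of the $\ep$-equilibrium theorem}

\bigskip
\bigskip

Kolokoltsov and Yang (2015) introduced a game between one inspector and $N$
inspectees with finitely many crime levels, a quadratic switching cost and a
Lipschitz terminal payoff. Their main theorem says that a solution of the mean
field game gives an $\ep$-equilibrium, with $\ep\to0$ as $N\to\infty$ whenever
the initial distributions converge. We prove this theorem by computing one
variance and completing one square. The same computation gives $\ep=O(1/N)$
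when the initial distributions converge at rate $1/N$, with no smoothing of the
strategies or of the payoff. An example shows that the order $1/N$ is optimal
and that it fails without some condition on the initial distributions.
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

In an inspection game, one side profits from breaking a rule and the other side
spends resources on detecting the breach. The subject began with questions of
arms control, see Dresher (1962). With many inspectees an exact equilibrium is
hard to compute. The theory of mean field games, due to Lasry and Lions (2007)
and Huang, Malham\'e and Caines (2006), replaces the population by a continuum,
and uses the solution of the limiting game as an approximate equilibrium of the
finite one. For finite state spaces see Gomes, Mohr and Souza (2013).

Kolokoltsov and Yang (2015), referred to below as [KY], carried out this
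programme for a dynamic inspection game. Their main result, Theorem 4.3 of
[KY], is the $\ep$-equilibrium property with $\ep\to0$. It is derived from the
convergence of the propagators of a tagged inspectee, for which a core of the
limiting generator has to be identified. Theorem 5.1 of [KY] adds the order
$1/N$, by mollifying the strategies and expanding the generators to second
order. Expansions of this kind were used earlier by Basna, Hilbert and
Kolokoltsov (2014), for coefficients that are smooth in the distribution.

A probabilistic argument is also known. Cecchin and Fischer (2017) drive the
players by Poisson random measures and obtain $\ep=O(N^{-1/2})$ for general
finite state games with Lipschitz data. When the population does not enter the
dynamics, the players who do not deviate are independent and the argument
becomes short; see Bayraktar and Zhang (2016), Carmona and Wang (2018), and, in
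discrete time, Guo and Lauri\`ere (2026, Appendix A.2). One shows that the mean
field strategy is optimal in the limit, compares its payoff with the limiting
payoff, and makes the same comparison for the deviation. This is the shortest
route to $\ep\to0$ that we know of in the literature. It cannot give the order
$1/N$, because for Lipschitz data the payoffs can differ from their limits by a
quantity of order $N^{-1/2}$ (Appendix \ref{sharp}).

In this paper a single identity replaces those three steps and gives the rate as
well. We reveal to the deviating inspectee the whole future of the others. She
then faces a one-player problem whose terminal reward differs from the mean
field reward by some amount $\gamma$. Changing a switching rate by $\Delta$
earns her at most $2\gamma|\Delta|$ and costs her at least $\Delta^2$ per unit
time, so her gain is of order $\gamma^2$ at most. The mean of $\gamma^2$ is
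bounded by a variance, which is at most $1/N$, and by the square of the initial
error. No limiting process, core, mollifier or Gronwall estimate enters this
proof.

The ingredients have familiar sources. The variance computation is the one used
in the works just cited. Revealing the future is the perfect information bound
of stochastic control, see Brown, Smith and Sun (2010). The identity
\eqref{identity} is a continuous time form of the performance difference formula
of Kakade and Langford (2002). That a strongly concave objective loses only to
second order under a perturbation is classical, and $O(1/N)$-equilibria of linear
quadratic games were obtained by Huang and Yang (2021). Our contribution is to
combine these ingredients so that no derivative in the distribution is needed.

Theorem 4.3 of [KY] is proved here under its original hypotheses, and for a
larger class of deviations. The order $1/N$ needs a qualification. In [KY] it is
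stated without any condition on the speed at which the initial distributions
converge, and Appendix \ref{sharp} shows that it is false in that generality. We
prove a bound in which the initial error appears explicitly.

Sections 2 and 3 describe the finite game and its limit. Section 4 contains the
main theorem and its complete proof. Section 5 treats smoothed strategies.
Appendix \ref{exist} proves that the limiting game is solvable, and Appendix
\ref{sharp} gives the example.

\section{The inspection game with $N$ inspectees}

The model is that of [KY]. There are $d\ge2$ crime levels
$l=(l_1,\dots,l_d)\in\R^d$, and we refer to a level by its index. Let $\Sigma_d$
be the simplex of probability vectors in $\R^d$ and $e_1,\dots,e_d$ its
vertices. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1$,
$\|\cdot\|_\infty$ have their usual meaning. The horizon $T$, the maximal
switching rate $Q$, the budget $F$, the fine $\sigma$ and the weight $L$ are
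positive constants. The detection probability $P:[0,F]\to[0,1]$ and the terminal
payoff $J_T$ are assumed throughout to satisfy
\begin{equation}\label{assume}
P'>0,\qquad P''<0,\qquad
|J_T(i,x)-J_T(i,y)|\le K\|x-y\|\quad (1\le i\le d,\ x,y\in\Sigma_d).
\end{equation}

Inspectee $a$ is at level $M^{(a)}(s)$ at time $s$, and the crime distribution is
\[
X^N(s)=\frac1N\sum_{a=1}^N e_{M^{(a)}(s)} .
\]
The initial levels are given, and $x_0^N=X^N(0)$. We construct the jumps as in
Cecchin and Fischer (2017). For each pair $i\ne j$, each inspectee has a
\emph{clock}, that is, a Poisson point process of unit intensity on
$[0,T]\times[0,Q]$. All clocks are independent. A \emph{strategy} is a family
$q=(q_{ij}(s))_{i\ne j}$ of $[0,Q]$-valued processes, predictable for the
filtration of all the clocks. An inspectee at level $i$ jumps to $j$ at time $s$
if her clock $(i,j)$ has a point $(s,z)$ with $z<q_{ij}(s)$. The clocks have
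finitely many points, so every Borel feedback $q_{ij}(s,X^N(s-))$ determines the
paths and defines such a process. This covers the strategies of [KY].

We use the standard compensation formula: the expected sum of a bounded
predictable function $\varphi(s,z)$ over the points of a clock is
$\E\iint\varphi\,dz\,ds$ (Br\'emaud, 1981). It gives Dynkin's formula. If an
inspectee starts from level $i$ at time $t$, uses $q$ and has path $M=M(s)$, then
for every Lipschitz function $w:[t,T]\to\R^d$,
\begin{equation}\label{dynkin}
\E\,w_{M(T)}(T)-w_i(t)
=\E\int_t^T\Big[\dot w_M+\sum_{j\ne M}q_{Mj}\,(w_j-w_M)\Big]ds .
\end{equation}

Next we define the payoffs. When the inspector invests $\alpha\in[0,F]$, level
$i$ yields the running reward
\[
r_i(\alpha)=l_i\big(1-(1+\sigma)P(\alpha)\big).
\]
Let the game run from time $0$, and place inspectee $a$ at level $i$ at time $t$.
Writing $M=M^{(a)}$, her payoff from the strategy $q$ is
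\begin{equation}\label{payoff}
J^{(a)}(t,i,q)=\E\Big[\int_t^T\Big(r_M(\alpha(s))-\sum_{j\ne M}q_{Mj}^2\Big)ds
+J_T\big(M(T),X^N(T)\big)\Big].
\end{equation}
At each time $t$ the inspector chooses a number $\alpha(t)\in[0,F]$ and receives
$\E\,U(\alpha(t),X^N(t))$, where
\[
U(\alpha,x)=-\alpha+L\big((1+\sigma)P(\alpha)-1\big)\,l\cdot x .
\]
A profile is an \emph{$\ep$-equilibrium} if no inspectee can gain more than $\ep$
by changing her strategy, for any $(t,i)$, and the inspector cannot gain more
than $\ep$ by changing $\alpha(t)$, for any $t$. As in [KY], the investments in
this definition are deterministic. We shall also bound the gain of an inspector
whose investment depends on what she observes.

\section{The limiting inspection game}

By \eqref{assume}, the function $U(\cdot,x)$ has a unique maximiser on $[0,F]$.
It is $\alpha^*(x)=(P')^{-1}(1/\xi)$, where $\xi$ is the point of the interval
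$[1/P'(0),1/P'(F)]$ nearest to $L(1+\sigma)\,l\cdot x$. Thus $\alpha^*$ is
continuous. If $P''$ is continuous then $\alpha^*$ is Lipschitz, and in that case
we write $\kappa$ for the Lipschitz constant of $P\circ\alpha^*$.

Given $x_0\in\Sigma_d$, a \emph{solution} of the mean field game is a pair of
$C^1$ curves $X:[0,T]\to\Sigma_d$ and $V:[0,T]\to\R^d$ such that
\begin{align}
&\dot V_i+r_i(\alpha^*(X))+\sum_{j\ne i}
\big[q^*_{ij}(V_j-V_i)-(q^*_{ij})^2\big]=0,
&&V_i(T)=J_T(i,X(T)),\label{hjb}\\
&\dot X=Xq^*, &&X(0)=x_0 .\label{kinetic}
\end{align}
Here $q^*(t)$ is the matrix with zero row sums and off-diagonal entries
\[
q^*_{ij}(t)=\min\big\{Q,\ \tfrac12\big(V_j(t)-V_i(t)\big)^+\big\}.
\]
The number $q^*_{ij}$ maximises $q(V_j-V_i)-q^2$ over $q\in[0,Q]$, and the first
order condition reads
\begin{equation}\label{foc}
(q-q^*_{ij})\,(V_j-V_i-2q^*_{ij})\le0\qquad\text{for all }q\in[0,Q].
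\end{equation}

The \emph{mean field profile} of a solution is the profile in which the inspector
invests $\alpha^*(X(t))$ and every inspectee uses $q^*$. This is the profile of
Theorem 4.3 of [KY]. Both strategies are deterministic functions of time.
Consequently an inspectee who uses $q^*$ is a Markov chain driven by her own
clocks alone, whatever the others do. We denote its transition matrices by
$\Pi(s,t)$.

\section{Main results}

We first record that solutions exist. We then prove one estimate for the
population and one for a single inspectee, and deduce the equilibrium property
from them.

\begin{theorem}\label{thm-exist}
Under \eqref{assume}, the system \eqref{hjb}--\eqref{kinetic} has a solution for
every $T$. The solution is unique if $2(d-1)KT<1$.
\end{theorem}

The proof is in Appendix \ref{exist}. The theorem is not used in what follows,
where $(X,V)$ is any solution on any horizon. Put
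\[
\delta_N=\|x_0^N-x_0\|_1,\qquad \rho_N^2=\frac1N+\delta_N^2,
\]
and let $\hat M^{(a)}$ and $\hat X^N$ be the paths and the crime distribution
under the mean field profile.

\begin{lemma}\label{lln}
For all $t$, we have $\|\E\hat X^N(t)-X(t)\|\le\delta_N$ and
$\E\|\hat X^N(t)-X(t)\|^2\le\rho_N^2$.
\end{lemma}

\begin{proof}
By \eqref{kinetic}, $\E\hat X^N(t)-X(t)=(x_0^N-x_0)\Pi(0,t)$, and a stochastic
matrix does not increase the norm $\|\cdot\|_1$ of a row vector. Also
$\hat X^N(t)$ is an average of $N$ independent unit vectors, so
$\E\|\hat X^N(t)-\E\hat X^N(t)\|^2\le1/N$.
\end{proof}

Now consider one inspectee, starting from $(t,i)$ against the investment
$\alpha^*(X(\cdot))$. For a fixed vector $g\in\R^d$, let $I(q;g)$ be her payoff
\eqref{payoff} with the terminal term replaced by $g_{M(T)}$.

\begin{lemma}\label{square}
For every strategy $q$ and every $g\in\R^d$,
\[
I(q;g)-I(q^*;g)\le(d-1)\,T\,\|g-V(T)\|_\infty^2 .
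\]
\end{lemma}

\begin{proof}
Put $\gamma=\|g-V(T)\|_\infty$ and $u(s)=\Pi(s,T)(g-V(T))$. Then
$\|u(s)\|_\infty\le\gamma$ and $\dot u+q^*u=0$. Hence $w=V+u$ satisfies $w(T)=g$
and, by \eqref{hjb},
\[
\dot w_k+r_k(\alpha^*(X))+\sum_{j\ne k}
\big[q^*_{kj}(w_j-w_k)-(q^*_{kj})^2\big]=0\qquad(1\le k\le d).
\]
Substitute this expression for $\dot w$ in \eqref{dynkin}. With
$\Delta_j=q_{Mj}-q^*_{Mj}$, we have
$q_{Mj}^2-(q^*_{Mj})^2=2q^*_{Mj}\Delta_j+\Delta_j^2$, and so
\begin{equation}\label{identity}
I(q;g)-w_i(t)=\E\int_t^T\sum_{j\ne M}
\Big[\Delta_j\,(V_j-V_M-2q^*_{Mj})+\Delta_j\,(u_j-u_M)-\Delta_j^2\Big]ds .
\end{equation}
Taking $q=q^*$ shows that $w_i(t)=I(q^*;g)$. For general $q$, the first term in
the bracket is nonpositive by \eqref{foc}. The other two add up to at most
$2\gamma|\Delta_j|-\Delta_j^2\le\gamma^2$.
\end{proof}

\begin{theorem}\label{main}
Assume \eqref{assume}, let $(X,V)$ be any solution of
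\eqref{hjb}--\eqref{kinetic}, and put $c=L(1+\sigma)\|l\|$. For every $N\ge1$ the
mean field profile has the following properties.

(i) From any time and level, an inspectee gains at most $6(d-1)TK^2\rho_N^2$ by
deviating.

(ii) At any time, the inspector gains at most $c\,\delta_N$ by deviating. If her
investment may depend on her observations, she gains at most $c\,\rho_N$. If
$P''$ is continuous, she gains at most $c\,\kappa\rho_N^2$ in either case.

In particular, the profile is an $\ep_N$-equilibrium with $\ep_N\to0$ whenever
$x_0^N\to x_0$. We have $\ep_N=O(1/N)$ if $\delta_N=O(1/N)$, and also if $P''$ is
continuous and $\delta_N=O(N^{-1/2})$.
\end{theorem}

\begin{proof}
(i) Let inspectee $a$ deviate to $q$. The others keep their paths
$\hat M^{(b)}$, so if she ends at level $k$ she receives
\[
g_k=J_T\Big(k,\ \frac1N\Big(e_k+\sum_{b\ne a}e_{\hat M^{(b)}(T)}\Big)\Big).
\]
The second argument is within $\sqrt2/N$ of $\hat X^N(T)$, and
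$V_k(T)=J_T(k,X(T))$. By \eqref{assume} and Lemma \ref{lln},
\[
\E\|g-V(T)\|_\infty^2
\le K^2\,\E\Big(\|\hat X^N(T)-X(T)\|+\frac{\sqrt2}{N}\Big)^2
\le K^2\Big(2\rho_N^2+\frac4{N^2}\Big)\le6K^2\rho_N^2 .
\]
Fix the clocks of all $b\ne a$ on the whole of $[0,T]$. Then $g$ is a fixed
vector, her own clocks keep their law by independence, and $q$ is predictable for
them. Lemma \ref{square} therefore applies. Averaging over the clocks that were
fixed, we get
\[
J^{(a)}(t,i,q)-J^{(a)}(t,i,q^*)\le(d-1)T\,\E\|g-V(T)\|_\infty^2
\le6(d-1)TK^2\rho_N^2 .
\]

(ii) Since $U(\alpha,x)\le U(\alpha^*(x),x)$, for all $\alpha\in[0,F]$ and
$x,y\in\Sigma_d$ we have
\begin{equation}\label{inspector}
U(\alpha,y)-U(\alpha^*(x),y)
\le L(1+\sigma)\big(P(\alpha)-P(\alpha^*(x))\big)\,l\cdot(y-x)\le c\,\|y-x\| .
\end{equation}
Take $x=X(t)$. For deterministic $\alpha$ take $y=\E\hat X^N(t)$, as $U$ is
affine in $y$. For random $\alpha$ take $y=\hat X^N(t)$. The left side is largest
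at $\alpha=\alpha^*(y)$, and there the middle term is at most
$c\kappa\|y-x\|^2$ if $P''$ is continuous. Lemma \ref{lln} now gives the three
bounds.
\end{proof}

\begin{remark}
Every $x_0$ has an approximation $x_0^N$ with $\delta_N\le d/N$, obtained by
rounding. One may also solve the mean field game from $x_0=x_0^N$. Then
$\delta_N=0$ and $\ep_N\le6(d-1)TK^2/N$.
\end{remark}

\begin{remark}
Suppose that $P''$ is continuous and that the inspector plays the feedback
$\alpha^*(X^N(s))$ instead of $\alpha^*(X(s))$. She then gains nothing by
deviating at time $s$, and (i) still holds with a different constant. Indeed,
once the other clocks are fixed, the running reward vector changes by a function
$f(s)$ with $\|f(s)\|_\infty\le C(\|\hat X^N(s)-X(s)\|+\sqrt2/N)$. Add
$\int_s^T\Pi(s,\tau)f(\tau)\,d\tau$ to $u(s)$ and $\int_0^T\|f\|_\infty\,d\tau$ to
$\gamma$. Then \eqref{identity} is unchanged, and $\E\gamma^2=O(\rho_N^2)$ by
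Lemma \ref{lln}.
\end{remark}

\begin{remark}
The convergence of the tagged process, Theorem 4.2 of [KY], was not needed, but
it also follows from Lemma \ref{lln}. Let one inspectee use a feedback
$\tilde q(s,x)$ whose entries are $\lambda$-Lipschitz in $x$, while the others use
$q^*$. Then $\E\|X^N(s)-X(s)\|\le\rho_N+\sqrt2/N\le3\rho_N$. Compare her path $M$
with the chain $\tilde M$ that has the same clocks and initial level and the
rates $\tilde q(s,X(s))$. They can separate only at a point $(s,z)$ with $z$
between the two rates. By the compensation formula this has probability at most
$3d(d-1)\lambda T\rho_N$. Hence
$\E f(X^N(t),M(t))-\E f(X(t),\tilde M(t))=O(\rho_N)$ for every Lipschitz $f$,
uniformly in $t$.
\end{remark}

\section{Approximation by smooth strategies}

In Section 5 of [KY], the strategy $q^*$ is replaced by its convolution
$q^*_\eta$ with a mollifier in the variable $x$. For a given solution, $q^*$ does
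not depend on $x$. A mollifier of unit mass therefore leaves it unchanged, and
Theorem \ref{main} already applies to $q^*_\eta$. The next result covers every
other uniform approximation, smooth or not.

\begin{theorem}\label{smooth}
In the setting of Theorem \ref{main}, let $q^\theta_{ij}(t,x)\in[0,Q]$ be a Borel
feedback with $|q^\theta_{ij}(t,x)-q^*_{ij}(t)|\le\theta$ for all $t$, $x$ and
$i\ne j$. If the inspector invests $\alpha^*(X(t))$ and all inspectees use
$q^\theta$, the profile is an $(\ep_N+C\theta)$-equilibrium, where $C$ does not
depend on $N$ or $\theta$.
\end{theorem}

\begin{proof}
Call an inspectee \emph{exposed} if, for some $i\ne j$, her clock $(i,j)$ has a
point $(s,z)$ with $|z-q^*_{ij}(s)|\le\theta$. This has probability at most
$\beta=2d(d-1)T\theta$. An inspectee who is not exposed makes the same jumps
under $q^\theta$ as under $q^*$, whatever the others do. So if any set of
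inspectees switches from $q^\theta$ to $q^*$, and the remaining paths are kept,
then $X^N(s)$ moves by at most $\sqrt2\beta$ in mean. Since $U$ is Lipschitz in
$x$ uniformly in $\alpha$, every payoff of the inspector changes by $O(\theta)$,
and her part of the claim follows from Theorem \ref{main}.

Let $J^*$ be the payoff of inspectee $a$ from $(t,i)$ in the mean field profile.
A deviation against $q^\theta$ is realised as a predictable process $q$. Keep
this process and switch the others to $q^*$. Her path and running payoff are
unchanged, and her expected terminal payoff changes by at most $\sqrt2K\beta$.
By Theorem \ref{main}, the deviation pays at most $J^*+\ep_N+\sqrt2K\beta$.

On the other hand, using $q^\theta$ pays at least $J^*-O(\theta)$. If she is not
exposed, she has the same path as in the mean field profile, her switching cost
differs by at most $2(d-1)QT\theta$, and her terminal payoff differs by at most
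$K$ times the change in $X^N(T)$. She is exposed with probability at most
$\beta$, and all payoffs are bounded.
\end{proof}

Thus the error tends to $0$ as $N\to\infty$ and $\theta\to0$, provided
$x_0^N\to x_0$. This is part (i) of Theorem 5.1 of [KY]. The error is $O(1/N)$
if $\theta=O(1/N)$ and one of the two rate conditions of Theorem \ref{main}
holds. This is part (ii), with the qualification explained in the introduction.

\appendix

\section{Proof of Theorem \ref{thm-exist}}\label{exist}

Existence follows the usual fixed point scheme, as in [KY]. Let $\mathcal K$ be
the set of curves $[0,T]\to\Sigma_d$ that are $2(d-1)Q$-Lipschitz for
$\|\cdot\|_1$. It is convex, and compact in the uniform norm. Each bracket in
\eqref{hjb} is a $Q$-Lipschitz function of $V_j-V_i$. So for $X\in\mathcal K$,
equation \eqref{hjb} has a unique solution $V$. By Gronwall's inequality and the
continuity of $\alpha^*$, $P$ and $J_T$, it depends continuously on $X$. The
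linear equation $\dot Y=Yq^*$, $Y(0)=x_0$, has a solution $Y\in\mathcal K$, which
depends continuously on $V$. Schauder's theorem gives a fixed point of the map
$X\mapsto Y$.

For uniqueness we combine Lemma \ref{square} with the monotonicity argument of
Lasry and Lions (2007). Let $(X,V)$ and $(X',V')$ be solutions, with rates
$q^*,q'$ and investments $\alpha=\alpha^*(X)$, $\alpha'=\alpha^*(X')$. Put
$D=X'(T)-X(T)$. Apply Lemma \ref{square} at $t=0$, averaged over an initial level
with law $x_0$, taking $q=q'$ and
\[
g_k=V_k(T)+\frac{\|D\|_1}{2(d-1)T}\,\operatorname{sign}D_k .
\]
The laws of the inspectee under $q^*$ and $q'$ are $X$ and $X'$, so we obtain
\[
I(q^*;V(T))-I(q';V(T))\ge\frac{\|D\|_1^2}{4(d-1)T}.
\]
Exchange the two solutions and add the inequalities. The switching costs cancel,
leaving
\[
\frac{\|D\|_1^2}{2(d-1)T}
+(1+\sigma)\int_0^T\big(P(\alpha)-P(\alpha')\big)\,l\cdot(X-X')\,ds
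\le\big(V'(T)-V(T)\big)\cdot D\le K\|D\|_1^2 .
\]
By \eqref{inspector} and the uniqueness of the maximiser $\alpha^*$, the
integrand is nonnegative, and it is positive where $\alpha\ne\alpha'$. If
$2(d-1)KT<1$, it follows that $D=0$ and $\alpha=\alpha'$. Then $V=V'$ by
\eqref{hjb}, and $X=X'$ by \eqref{kinetic}. \qed

\section{Both terms in $\rho_N^2$ are needed}\label{sharp}

Take $d=2$, $l=(1,2)$, $T=F=\sigma=1$, $L=2$, $Q=3$ and
$P(\alpha)=\alpha/(1+\alpha)$. Then $\alpha^*\equiv1$, and the running reward
$r(1)$ vanishes. Let
\[
x_0=(1,0),\qquad J_T(1,x)=0,\qquad J_T(2,x)=4+|x_1-\tfrac14| .
\]
For a terminal vector $(0,v)$ with $0<v\le6$, equation \eqref{hjb} is solved by
\[
V_2\equiv v,\qquad V_1(t)=v-\frac{4v}{4+v(1-t)} .
\]
By \eqref{dynkin}, the corresponding deterministic rates earn
$V_1(0)=v^2/(4+v)$ from level $1$. For $v=4$ these rates are
$q^*_{12}(t)=2/(2-t)$ and $q^*_{21}=0$. They give $X_1(t)=(1-t/2)^2$, so
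$X_1(1)=1/4$ and $J_T(2,X(1))=4$. We have therefore found a solution of
\eqref{hjb}--\eqref{kinetic}, and its value at level $1$ is $V_1(0)=2$.

Let $n\ge1$ inspectees start at level $1$, so that $\delta_N=2(1-n/N)$, and let
one of them use deterministic rates while the others use $q^*$. The number $B$ of
other inspectees who end at level $1$ is binomial with parameters $n-1$ and
$1/4$, and it is independent of her path. Her expected terminal reward is thus
given by the vector $(0,4+m)$, where $m=\E|B/N-1/4|\le1$. The strategy $q^*$ pays
her $2+3m/4$. The rates for $v=4+m$ improve on this by
\[
\frac{(4+m)^2}{8+m}-2-\frac{3m}4=\frac{m^2}{4(8+m)}\ge\frac{m^2}{36}.
\]

If $n=N$, then $\delta_N=0$, and $\sqrt N\,m\to\sqrt{3/(8\pi)}$ by the central
limit theorem and the boundedness of the second moments. So the gain is of order
$1/N$, although her payoff differs from the limiting value $2$ by order
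$N^{-1/2}$. For general $n$ we have $m\ge1/4-\E B/N\ge\delta_N/8$, so the gain is
at least $\delta_N^2/2304$. In this example, $\ep_N=O(1/N)$ therefore holds if and
only if $\delta_N=O(N^{-1/2})$.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em \itemindent-1.5em \itemsep1pt}

\item Basna, R., Hilbert, A. and Kolokoltsov, V. N. (2014). An epsilon-Nash
equilibrium for non-linear Markov games of mean-field-type on finite spaces.
arXiv:1403.0426.

\item Bayraktar, E. and Zhang, Y. (2016). A rank based mean field game in the
strong formulation. arXiv:1603.06312.

\item Br\'emaud, P. (1981). \emph{Point Processes and Queues: Martingale
Dynamics}. Springer.

\item Brown, D. B., Smith, J. E. and Sun, P. (2010). Information relaxations and
duality in stochastic dynamic programs. \emph{Operations Research} 58, 785--801.

\item Carmona, R. and Wang, P. (2018). A probabilistic approach to extended
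finite state mean field games. arXiv:1808.07635.

\item Cecchin, A. and Fischer, M. (2017). Probabilistic approach to finite state
mean field games. arXiv:1704.00984.

\item Dresher, M. (1962). A sampling inspection problem in arms control
agreements: a game-theoretic analysis. RAND Memorandum RM-2972-ARPA.

\item Gomes, D. A., Mohr, J. and Souza, R. R. (2013). Continuous time finite
state mean field games. \emph{Applied Mathematics and Optimization} 68, 99--143.

\item Guo, X. and Lauri\`ere, M. (2026). Optimization frameworks \& learning
algorithms for discrete-time mean field games. arXiv:2611.01754.

\item Huang, M., Malham\'e, R. P. and Caines, P. E. (2006). Large population
stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash
certainty equivalence principle. \emph{Communications in Information and Systems}
6, 221--252.

\item Huang, M. and Yang, X. (2021). Linear quadratic mean field games:
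decentralized $O(1/N)$-Nash equilibria. arXiv:2107.09168.

\item Kakade, S. and Langford, J. (2002). Approximately optimal approximate
reinforcement learning. \emph{Proceedings of the 19th International Conference on
Machine Learning}, 267--274.

\item Kolokoltsov, V. and Yang, W. (2015). Inspection games in a mean field
setting. arXiv:1507.08339.

\item Lasry, J.-M. and Lions, P.-L. (2007). Mean field games. \emph{Japanese
Journal of Mathematics} 2, 229--260.

\end{list}
}

\end{document}
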